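# On the Limits of the Local Convergence of the Gauss–Newton Method for Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout proved local convergence of the Gauss–Newton method under radius and center–Lipschitz conditions at a full-rank, small-residual solution. We determine how much of this survives a small change of the data. For overdetermined problems in at least two unknowns, we construct an operator that satisfies both conditions, and for which the method fails to converge for almost all data in a prescribed ball, from every starting point in a prescribed ball. For Lipschitz Jacobians, we show that the threshold for stable convergence is set by the Lipschitz constant, however small the center–Lipschitz constant is. We also find, to leading order, the accuracy with which the perturbed least-squares solution can be computed efficiently. If the unperturbed solution is known, two evaluations attain this accuracy. Improving it by a fixed factor takes, in the worst case, a number of evaluations exponential in the dimension.

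**AMS (MOS) Subject Classification Codes:** 65H10, 65K05, 65Y20, 49M15

**Key Words:** Gauss–Newton Method, Radius and Center–Lipschitz Condition with Average, Perturbed Data, Lower Bound, Piecewise Contraction.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ $(m\ge n)$ be continuously differentiable, and let $x^\star$ solve

$$F'(x)^TF(x)=0, \tag{1.1}$$

with $F'(x^\star)$ of full rank. In applications, $F$ is the difference between a model and measured data. If the data change by $y\in\mathbb R^m$, the problem to be solved is

$$\min_x\ \tfrac12\|F(x)-y\|^2, \tag{1.2}$$

and the Gauss–Newton method reads

$$x_{k+1}=G_y(x_k),\qquad G_y(x)=x-F'(x)^+(F(x)-y), \tag{1.3}$$

where $B^+=(B^TB)^{-1}B^T$. Set $b=\|F'(x^\star)^+\|$ and $c=\|F(x^\star)\|$.

The classical analysis assumes that $F'$ is Lipschitz [6, Section 10.2]. Its hypotheses pass to nearby data; see also [13, Theorem 7.2] for smooth operators. Li, Zhang and Jin [9] used Wang's conditions with $L$ average [12], which control $F'$ only along rays issuing from $x^\star$. Argyros and Hilout [2] added a separate center–Lipschitz average $L_0\le L$. For constant averages and $y=0$, they obtained the convergence radius

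$$\frac{2(1-\sqrt2\,b^2cL_0)}{(2L_0+L)\,b}, \tag{1.4}$$

so that the restriction on the residual involves $L_0$ alone. They also gave a theorem that needs no $L$ at all. Later work uses majorant functions [7] and restricted domains [1]. The theorems of [2], [7], [9] concern one fixed data vector, and the sharpness example in [7] is a cycle on the boundary of the convergence ball.

We ask how far these theorems extend to small $y\ne0$. For constant averages with $\kappa_0=b^2cL_0<1$, our answers are as follows.

1. **Convergence can be lost for almost all data.** If $m>n\ge2$, this can happen even when $c=0$ and $L=L_0$ is arbitrarily small, and even when the method starts at $x^\star$ (Theorem 11).
2. **The gain from $L_0$ in the residual condition is not stable.** For $m>n$ and $L$-Lipschitz Jacobians, convergence for all nearby data is guaranteed if and only if $b^2cL<1$ (Theorem 10). The "if" part is classical.
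3. **There is an exact limit to the accuracy of efficient methods.** Let $m>n\ge2$, $\|y\|\le\delta$ and $\delta\to0$. Given $x^\star$, two evaluations of $(F,F')$ locate the solution of (1.2) with error asymptotically at most
$$\tfrac12b^3L_0\delta^2\quad(c=0),\qquad \frac{\kappa_0\,b\,\delta}{1-\kappa_0^2}\quad(c>0).$$
Any method that guarantees a fixed fraction of this error needs exponentially many evaluations in $n$, even with randomization. The worst limiting error of (1.3) is between $2$ and $2(1+\kappa_0)$ times as large. The latter factor is exact under the center condition alone (Theorems 7 and 8, Section 4).

Our proofs use two known techniques. Hiding a minimizer in a small region goes back to Nemirovski and Yudin [10]. Steps 2 and 3 in the proof of Theorem 11 adapt arguments from the theory of piecewise contractions [4], [5], [8], [11].

## 2. Preliminaries

We take $x^\star=0$ and write $A=F'(0)$. Vector norms are Euclidean, matrix norms are spectral, and $U(0,r)$ is a closed ball. Let $L_0\le L$ be positive non-decreasing functions on $[0,r_0]$, and set $\ell_0=L_0(0+)$ and $\ell=L(0+)$.

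**Definition 1.** The class $\mathcal C$ consists of the $C^1$ operators $F:U(0,r_0)\to\mathbb R^m$ such that $A$ has full rank, $A^TF(0)=0$, $\|A^+\|=b$, $\|F(0)\|=c$, and

$$\|F'(x)-A\|\le\int_0^{\|x\|}L_0(t)\,dt. \tag{2.1}$$

The class $\mathcal R$ consists of those $F\in\mathcal C$ that also satisfy

$$\|F'(x)-F'(\tau x)\|\le\int_{\tau\|x\|}^{\|x\|}L(t)\,dt,\qquad 0\le\tau\le1. \tag{2.2}$$

Theorem 6 of [2] concerns $\mathcal R$, and Theorem 8 of [2] concerns $\mathcal C$. Throughout, we assume

$$\kappa_0=b^2c\,\ell_0<1,$$

which is weaker than the residual restriction in those theorems.

**Definition 2.** The operator $F$ is *stable* if there is $\varepsilon>0$ such that sequence (1.3) is well defined and converges whenever $\|y\|\le\varepsilon$ and $\|x_0\|\le\varepsilon$.

**Definition 3.** Let $m>n$, and let $w,e\in\mathbb R^{m-n}$ with $\|w\|=c$ and $\|e\|=1$. A *model operator* has the form

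$$F(x)=\big(x/b,\ w-\varphi(x)e\big),$$

where $\varphi\in C^1(\mathbb R^n)$, $\varphi(0)=0$ and $\|\nabla\varphi(x)\|\le\ell_0\|x\|$. For $y=(y',y'')\in\mathbb R^n\times\mathbb R^{m-n}$, we set

$$u=by',\qquad h=e\cdot(w-y'').$$

Multiplying $F$ and $y$ by $b$ changes neither the iterates nor $\kappa_0$. We therefore take $b=1$ in all proofs about model operators.

Three lemmas will be used.

**Lemma 4.** *A model operator belongs to $\mathcal C$, its Jacobian has full rank everywhere, and $0$ is the unique global minimizer of $\|F\|$. If $\varphi$ is positively homogeneous of degree two, then (2.2) holds with $L\equiv\ell_0$, so $F\in\mathcal R$. For $b=1$,*

$$\|F(x)-y\|^2=\Phi(x)+\text{const},\qquad \Phi(x)=\|x-u\|^2-2h\varphi(x)+\varphi(x)^2, \tag{2.3}$$

$$G_y(x)=u+\lambda\nabla\varphi(x),\qquad \lambda=\frac{h-\varphi(x)-\nabla\varphi(x)\cdot(u-x)}{1+\|\nabla\varphi(x)\|^2}. \tag{2.4}$$

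*Proof.* Membership in $\mathcal C$, the rank statement and (2.3) are immediate. Since $|\varphi(x)|\le\ell_0\|x\|^2/2$, we have $\|F(x)\|^2\ge c^2+(1-\kappa_0)\|x\|^2$. Homogeneity gives $\nabla\varphi(x)-\nabla\varphi(\tau x)=(1-\tau)\nabla\varphi(x)$, and hence (2.2). Finally, $G_y(x)$ is the minimizer in $x'$ of $\|x'-u\|^2+(h-\varphi(x)-\nabla\varphi(x)\cdot(x'-x))^2$, which gives (2.4). □

**Lemma 5.** *There are $r>0$, $q<1$ and $C$, independent of $n$ and $m$, such that for every $F\in\mathcal C$ the map $G_y$ is defined on $U(0,r)$ and*

$$\|G_y(x)\|\le q\|x\|+C\|y\|. \tag{2.5}$$

*Proof.* For small $x$, the matrix $B=F'(x)$ has full rank and $\|B^+\|\le b+O(\|x\|)$. Since $A^TF(0)=0$,

$$G_0(x)=B^+\big(Bx-F(x)+F(0)\big)-(B^TB)^{-1}(B-A)^TF(0).$$

By (2.1), $\|G_0(x)\|\le(\kappa_0+o(1))\|x\|$ as $x\to0$. Now use $G_y(x)=G_0(x)+B^+y$. □

We fix this $r$. For small $y$, the map $G_y$ sends $U(0,r)$ into itself. Its fixed points there form the set $S_y$ of stationary points of (1.2) in $U(0,r)$. This set is non-empty by Brouwer's theorem. By (2.5),

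$$\limsup_{k\to\infty}\|x_k\|=O(\|y\|)\quad(x_0\in U(0,r)),\qquad \|\bar x\|=O(\|y\|)\quad(\bar x\in S_y). \tag{2.6}$$

**Lemma 6.** [3, Lemma 2.2] *If $v$ is uniformly distributed on the unit sphere of $\mathbb R^d$ and $v_0$ is a unit vector, then $\Pr(v\cdot v_0\ge t)\le e^{-dt^2/2}$ for $0\le t<1$.*

## 3. Analysis of method (1.3) for perturbed data

We first establish the accuracy that the center condition does guarantee.

**Theorem 7.** *Let $F\in\mathcal C$. For small $y$, the iteration*

$$z_0=0,\qquad z_{k+1}=z_k-A^+(F(z_k)-y) \tag{3.1}$$

*converges with ratio $O(\|y\|)$ to a point $z=O(\|y\|)$. Set*

$$\kappa=b^2\ell_0\|F(z)-y\|,\qquad \rho=\frac{\kappa\|z\|}{1-\kappa^2}.$$

*Then, as $y\to0$, we have $\kappa\to\kappa_0$, and for all $\bar x\in S_y$ and $x_0\in U(0,r)$,*

$$\Big\|\bar x-\frac z{1-\kappa^2}\Big\|\le(1+o(1))\,\rho, \tag{3.2}$$

$$\limsup_{k\to\infty}\|x_k-\bar x\|\le(2+2\kappa+o(1))\,\rho. \tag{3.3}$$

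*The estimates are uniform in $F$, $n$ and $m$.*

*Proof.* The map in (3.1) sends $0$ to $A^+y$, and its derivative is $A^+(A-F'(x))=O(\|x\|)$. It is therefore a contraction of $U(0,2b\|y\|)$ with ratio $O(\|y\|)$. Its fixed point $z$ satisfies $A^T(F(z)-y)=0$, and $\kappa=\kappa_0+O(\|y\|)$.

With $B=F'(x)$, we obtain the identity

$$G_y(x)-z=B^+\big(B(x-z)-F(x)+F(z)\big)-(B^TB)^{-1}(B-A)^T(F(z)-y). \tag{3.4}$$

For $x=O(\|y\|)$, condition (2.1) then gives

$$\|G_y(x)-z\|\le\epsilon\|x-z\|+(1+\epsilon)\kappa\|x\|,\qquad \epsilon=o(1).$$

By (2.6), this applies to $\bar x$ and to all sufficiently late iterates.

Put $\kappa'=\kappa(1+\epsilon)/(1-\epsilon)$. Then $\|\bar x-z\|\le\kappa'\|\bar x\|$. After completing the square, this becomes

$$\Big\|\bar x-\frac z{1-\kappa'^2}\Big\|\le\frac{\kappa'\|z\|}{1-\kappa'^2}.$$

Since $\kappa'=(1+o(1))\kappa$, estimate (3.2) follows.

Likewise, $D=\limsup\|x_k-z\|$ satisfies $D\le\kappa'(\|z\|+D)$, so $D\le(1+\kappa+o(1))\rho$. The same bound holds for the constant sequence $\bar x$. Adding the two bounds gives (3.3). □

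The next result shows that these estimates are sharp. By a *method* we mean any deterministic or randomized procedure that evaluates $(F,F')$ at adaptively chosen points and returns a point. It may know $y$, $x^\star$, $F(x^\star)$, $F'(x^\star)$, $L$ and $L_0$.

**Theorem 8.** *Let $m>n$ and $0<\varepsilon<1$, and fix $w$ as in Definition 3. The following hold for all sufficiently small $y$ with $y'\ne0$ and $y''\ne w$. The required smallness does not depend on $n$ or $m$.*

*(a) Let $n\ge2$. For every method that makes at most $N$ evaluations, there is a model operator $F\in\mathcal R$ for which the output lies within $(1-\varepsilon)\rho$ of some global minimizer of (1.2) with probability at most*

$$(N+1)\exp\Big(-\frac{(1-\kappa_0^2)\,\varepsilon^2(n-1)}{120}\Big). \tag{3.5}$$

*(b) Let $n\ge2$. There are a model operator $F\in\mathcal R$ and $x_0\in U(0,r)$ such that $\|x_k-\bar x\|\ge(2-\varepsilon)\rho$ for all $k$ and every global minimizer $\bar x$.*

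*(c) Let $c>0$. There are a model operator $F\in\mathcal C$ and $x_0\in U(0,r)$ such that $\limsup\|x_k-\bar x\|\ge(2+2\kappa-\varepsilon)\rho$ for every global minimizer $\bar x$.*

*In all three cases $z=by'$. In (a) and (b), $\kappa=b^2\ell_0\|w-y''\|$.*

*Proof.* Choose $e$ so that $w-y''=he$ with $h>0$. For a model operator, $z=u$. In (a) and (b) we shall have $\varphi(u)=0$, so that $\kappa=\ell_0h$.

*A family of operators.* Set

$$\eta=(1-\kappa_0^2)\varepsilon^2/30,\qquad \beta=\arctan\kappa<\pi/4,\qquad \hat u=u/\|u\|.$$

Choose a smooth function $\sigma$ on $[0,\infty)$ that is constant near $0$, vanishes on $[1-\eta,\infty)$, and satisfies $-1\le\sigma'\le0$ and $\sigma(0)\ge1-2\eta$. For a unit vector $v\perp u$, let $\alpha(x)$ be the angle between $x$ and $\hat u\cos\beta+v\sin\beta$. Define

$$\varphi_v(x)=\tfrac12\ell_0\|x\|^2\sin\big(2\beta\,\sigma(\alpha(x)/\beta)\big),\qquad\varphi_v(0)=0.$$

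This function is $C^1$, is homogeneous of degree two, and vanishes at $u$. Separating the radial and angular derivatives, we get

$$\|\nabla\varphi_v\|^2=\ell_0^2\|x\|^2\big(\sin^2(2\beta\sigma)+\sigma'^2\cos^2(2\beta\sigma)\big)\le\ell_0^2\|x\|^2.$$

By Lemma 4, the corresponding operator belongs to $\mathcal R$.

Let $\varphi=\varphi_v$ or $\varphi=(1-\eta)\varphi_v$. Put $a_*=\|u\|/(1-\kappa^2)$ and $x_v=a_*\hat u+\rho v$. We claim that

$$\Phi(x)\le\Phi(x_v)\quad\Longrightarrow\quad x\cdot v\ge(1-\varepsilon/2)\rho\ \text{ and }\ x=O(\|y\|). \tag{3.6}$$

Since $\rho=\kappa a_*$, we have $\alpha(x_v)=0$ and $\|x_v-u\|^2=(1+\kappa^2)\rho^2$. Concavity of the sine gives $(1-3\eta)\ell_0a_*\rho\le\varphi(x_v)\le\ell_0a_*\rho$. Hence, for small $y$,

$$\Phi(x_v)\le\big(\kappa^2-1+6\eta+\ell_0^2a_*^2\big)\rho^2\le-(1-\kappa^2)(1-\varepsilon^2/4)\rho^2. \tag{3.7}$$

Suppose $\Phi(x)<0$. Then $\|x-u\|^2<2h\varphi(x)\le\kappa\|x\|^2$, so $x=O(\|y\|)$ and $\alpha=\alpha(x)<\beta$. Write

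$$t=x\cdot v=\|x\|\sin\gamma,\qquad a=\|x-tv\|=\|x\|\cos\gamma.$$

The triangle inequality for angles gives $|\gamma-\beta|\le\alpha$. As $\beta<\pi/4$, it follows that $\sin2\gamma\ge\sin2(\beta-\alpha)$. Also $\beta\sigma(\alpha/\beta)\le\beta-\alpha$. Thus $\varphi(x)\le\ell_0at$, and minimizing over $a$ yields

$$\Phi(x)\ge t^2+(a-\|u\|)^2-2\kappa at\ge(1-\kappa^2)\big((t-\rho)^2-\rho^2\big).$$

Together with (3.7), this proves (3.6). In particular, the global minimizers lie in $S_y$.

*(a)* Take $\varphi=\varphi_v$, with $v$ uniform on the unit sphere of $u^\perp$. Let $x_\perp$ denote the projection of $x$ onto $u^\perp$. Fix the random choices of the method and run it with $\varphi\equiv0$. The resulting evaluation points and output $\hat x$ do not depend on $v$. The run with $\varphi_v$ is identical, unless some evaluation point $x\ne0$ has $\alpha(x)\le(1-\eta)\beta$.

For such a point, $x_\perp\neq0$ and $\zeta=v\cdot x_\perp/\|x_\perp\|>0$. The Cauchy–Schwarz inequality gives $\cos^2\alpha(x)\le\cos^2\beta+\zeta^2\sin^2\beta$. Therefore

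$$\zeta^2\ge1-\frac{\sin^2((1-\eta)\beta)}{\sin^2\beta}\ge\frac{\eta\beta\cos\beta}{\sin\beta}\ge\frac\eta2 .$$

By Lemma 6, the two runs differ with probability at most $Ne^{-(n-1)\eta/4}$.

Now suppose that $\|\hat x-\bar x\|\le(1-\varepsilon)\rho$ for a global minimizer $\bar x$. Then $\hat x\cdot v\ge\varepsilon\rho/2$ by (3.6), and $\|\hat x_\perp\|\le3\rho$ by (3.2). By Lemma 6, this has probability at most $e^{-(n-1)\varepsilon^2/72}$. The success probability, averaged over $v$ and the random choices, is thus at most (3.5). Hence the bound holds for some $v$.

*(b)* Take $\varphi=\varphi_v+(1-\eta)\varphi_{-v}$. Apart from the origin, the two supports lie in the open half-spaces $\pm x\cdot v>0$, so $F\in\mathcal R$. Let $x_0$ be a global minimizer of the problem defined by $(1-\eta)\varphi_{-v}$ alone. By (3.6), $x_0\cdot v\le-(1-\varepsilon/2)\rho$. This point is stationary for $\varphi$ as well, so $x_k=x_0$ for all $k$.

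A global minimizer $\bar x$ for $\varphi$ has $\Phi(\bar x)<0$, so $\varphi(\bar x)>0$ and $\bar x=O(\|y\|)$. Suppose $\bar x\cdot v<0$. Reflection in $v^\perp$ preserves $\|\bar x-u\|$ and strictly increases $\varphi$, to a value at most $\ell_0\beta\|\bar x\|^2\le\ell_0^2h\|\bar x\|^2<h$. This lowers $\Phi$, which is impossible. Hence $\bar x\cdot v>0$, and (3.6) gives $\bar x\cdot v\ge(1-\varepsilon/2)\rho$.

*(c)* Let $\eta>0$ be a new small number. Set

$$\ell'=(1-\eta)\ell_0,\qquad \nu=c\ell',\qquad \tau_*=1/(1-\nu),\qquad I=[\tau_*-\eta,\tau_*+\eta].$$

Start with $\varphi(x)=\chi(x\cdot\hat u)$, where $\chi(t)=\ell't^2/2$. On the invariant line $x=\tau u$, formula (2.4) defines a map $g_+(\tau)$. Let $g_-$ be the map obtained by reversing the sign of $\nabla\varphi$ in (2.4).

As $y\to0$, we have $g_\pm(\tau)\to1\pm\nu\tau$ uniformly on compact sets. Moreover, the unique minimizer of $\Phi$ is $(\tau_*+o(1))u$. For a large fixed $j$ and all small $y$, the map $g_+^{\,j}\circ g_-$ sends $I$ into itself. It therefore has a fixed point $\tau_0\in I$.

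Put $t_0=\tau_0\|u\|$. Add to $\chi$ a $C^1$ function $\chi_1$, supported in an arbitrarily short interval about $t_0$, with

$$\chi_1(t_0)=0,\qquad \chi_1'(t_0)=-2\ell't_0,\qquad -2\ell't_0\le\chi_1'\le(\ell_0-\ell')t_0/2.$$

If the interval is short enough, then $|\chi'(t)+\chi_1'(t)|\le\ell_0|t|$, the other points of the cycle are unaffected, and the global minimizers move by arbitrarily little.

The sequence (1.3) starting from $\tau_0u$ is now periodic and contains $g_-(\tau_0)u$. The distance from this point to any global minimizer is at least $(2\nu\tau_*-\eta-o(1))\|u\|$. As $\eta\to0$, we have $2\nu\tau_*\to2\kappa_0/(1-\kappa_0)$. Since $(2+2\kappa)\rho=2\kappa\|u\|/(1-\kappa)$ and $\kappa\to\kappa_0>0$, this proves (c). □

**Remark 9.** For $y=0$, the results of [2] give convergence to the solution at a rate independent of $n$. Part (a) shows that no efficient method extends this conclusion to all nearby data. It concerns the least-squares solution rather than stationary points: for the operators used there, $u$ itself is stationary.

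We now turn to the question of whether (1.3) converges at all, beginning with Lipschitz Jacobians.

**Theorem 10.** *(a) If $F\in\mathcal C$, the Jacobian $F'$ is $K$-Lipschitz near $0$, and $b^2cK<1$, then $F$ is stable.*

*(b) Let $m>n\ge1$ and $b^2c\,\ell\ge1$. However small $\ell_0>0$ is, there is $F\in\mathcal R$ with $\ell$-Lipschitz Jacobian that is not stable. If $b^2c\,\ell>1$, then for every sufficiently small $y$ with $y_1\ne0$, sequence (1.3) converges only for a null set of $x_0\in U(0,r)$.*

*Proof.* (a) This is the classical argument of [6]. Identity (3.4) remains true when $z$ is replaced by $\bar x\in S_y$ and $A$ by $F'(\bar x)$. For $x=O(\|y\|)$, it gives $\|G_y(x)-\bar x\|\le(b^2cK+o(1))\|x-\bar x\|$. Now use (2.6).

(b) Let $Z=\{0\}\cup\{(1+\ell_0/\ell)^j:j\in\mathbb Z\}$, and define $\chi$ by

$$\chi(0)=0,\qquad\chi'(t)=\ell\operatorname{dist}(|t|,Z).$$

Then $\chi'$ is $\ell$-Lipschitz and $|\chi'(t)|\le\ell_0|t|$. Away from $0$, it is piecewise linear with slopes $\pm\ell$. Take the model operator with $w=ce$ and $\varphi(x)=\chi(t)$, where $t$ is the first coordinate of $x$. This coordinate evolves under the map

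$$g(t)=t-\frac{t-y_1-\chi'(t)(h-\chi(t))}{1+\chi'(t)^2}.$$

Suppose that $y_1\neq0$ and that (1.3) converges. Its first coordinate then tends to a fixed point $\bar t\ne0$ of $g$, and $\bar t=O(\|y\|)$ by (2.6). Both one-sided derivatives of $g$ at $\bar t$ have modulus

$$\frac{\ell\,|h-\chi(\bar t)|}{1+\chi'(\bar t)^2}=\ell h+O(\|y\|^2).$$

If $c\ell>1$, this exceeds $1$ for all small $y$. If $c\ell=1$, it exceeds $1$ for those small $y$ with $h\ge c+\|y\|/2$. In these cases $\bar t$ is repelling, so the sequence must reach it in finitely many steps.

On each of the countably many intervals where $\chi'$ is affine, $g$ agrees with a rational function asymptotic to $t/2$ at infinity. That function is neither constant nor the identity. Thus $g$ has countably many fixed points, and they have countably many iterated preimages. The first coordinate of $x_0$ must lie in this countable set. □

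In two or more unknowns, condition (2.2) allows $F'$ to oscillate across the rays. No smallness assumption then restores convergence.

**Theorem 11.** *Let $m>n\ge2$ and $R>0$. For all $b>0$, $c\ge0$ and $\ell_0>0$ with $\kappa_0<1$, there is a model operator $F$ that satisfies (2.1) and (2.2) on $\mathbb R^n$ with $L=L_0\equiv\ell_0$ and has the following property. For every $x_0\in U(0,R)$, sequence (1.3) is well defined and bounded for $\|y\|\le R$, but it fails to converge for almost every such $y$.*

*Proof.* We use homogeneous functions $\varphi$ with a piecewise linear angular profile. Adding a fine sawtooth to the profile destroys, in the limit, at least a quarter of the remaining convergence. Repeating this and applying Baire's theorem will produce a $C^1$ profile.

**Step 1. The iteration.** For $x=(\xi_1,\dots,\xi_n)$, let $d=d(x)$ and $\theta=\theta(x)\in\mathbb T=\mathbb R/2\pi\mathbb Z$ be the polar coordinates of $(\xi_1,\xi_2)$. The angle is arbitrary when $d=0$. Put

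$$Px=(\xi_1,\xi_2,0,\dots,0),\qquad Jx=(-\xi_2,\xi_1,0,\dots,0).$$

For $\varphi=d^2\psi(\theta)$, we have $\nabla\varphi=2\psi Px+\psi'Jx$. With $\omega=(u,h)$, formula (2.4) becomes

$$G_y(x)=u+T(\omega,x,\psi(\theta),\psi'(\theta)),$$

where

$$T(\omega,x,s,t)=\frac{h+sd^2-g\cdot u}{1+\|g\|^2}\,g,\qquad g=2sPx+tJx.$$

Fix $R_1>R+c$. Let $X=U(0,2R_1)$ and $\Omega=\{\|u\|<R_1,\ |h|<R_1\}$. We write $|\cdot|$ for normalized Lebesgue measure on $\Omega$.

The function $T$ is smooth. It vanishes when $s=t=0$ and when $d=0$. Hence, on $\Omega\times X\times[-a,a]^2$ with $a\le1$,

$$\|T\|\le Cad,\qquad\|\partial_{\omega,x}T\|\le Ca,\qquad\|\partial_{s,t}T\|\le Cd.$$

Call a continuous $\psi$ *polygonal* if it is affine on each arc of a finite partition of $\mathbb T$ into arcs shorter than $\pi$. The arcs define open convex *sectors* in $\mathbb R^n$. The complement $W$ of their union lies in finitely many hyperplanes. Let $\Psi$ consist of the $C^1$ or polygonal functions with $\sup|\psi|<a$ and $\sup|\psi'|<a$.

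Since $\|\nabla\theta\|=1/d$, we can fix $a\le\ell_0/\sqrt5$ so small that:

- $\|T\|\le d/10$, and $T$ is $\frac1{10}$-Lipschitz in $\omega$;
- for polygonal $\psi\in\Psi$, the map $G_y$ is $\frac1{10}$-Lipschitz on the part of each sector that lies in $X$.

In particular, $X$ is invariant. By Lemma 4, every $C^1$ member of $\Psi$ gives an operator that satisfies (2.1) and (2.2) with $L=L_0\equiv\ell_0$.

To treat all starting points together, define a *seed* to be a point $p=(x_0,s,t)$ of the compact set $\Sigma=X\times[-a,a]^2$. The *orbit* of $(\psi,\omega,p)$ is

$$x_1=u+T(\omega,p),\qquad x_{k+1}=G_y(x_k)\quad(k\ge1).$$

For polygonal $\psi$, the orbit is stopped if it hits $W$. It is called *regular* if $\inf_{k\ge1}\operatorname{dist}(x_k,W)>0$.

**Step 2. For polygonal $\psi\in\Psi$ and any seed, the orbit is regular for almost every $\omega$.** Fix $h$. Consider two trajectories $x^0,\dots,x^k$ and $\tilde x^0,\dots,\tilde x^k$ in $X$, with parameters $u$ and $\tilde u$, that visit the same sectors at times $0,\dots,k-1$. With $\Delta=\|x^0-\tilde x^0\|$, induction gives, for $k\ge1$,

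$$\|x^k-\tilde x^k\|\le2\|u-\tilde u\|+10^{-k}\Delta, \tag{3.8}$$

$$\|(x^k-u)-(\tilde x^k-\tilde u)\|\le\tfrac12\|u-\tilde u\|+10^{-k}\Delta. \tag{3.9}$$

Both estimates also hold, with $\Delta=0$, for orbits that have a common seed and visit the same sectors at times $1,\dots,k-1$. So, for a given list of sectors and a hyperplane $H$, each line normal to $H$ contains at most one $u$ with $x_k\in H$. By Fubini's theorem, almost no orbit hits $W$.

Now fix $u_0$ with $d_0=d(u_0)>0$, and restrict $u$ to a ball $V$ of small radius $\epsilon\le d_0/10$ about $u_0$. Since $|d(x_{k+1})-d(u)|\le d(x_k)/10$, the set

$$X_0=\{x\in X:\ d_0/2\le d(x)\le2d_0\}$$

is invariant, and every infinite orbit enters it. Take $\epsilon$ so small that any subset of $X_0$ of diameter at most $5\epsilon$ meets at most two sectors. Cover $X_0$ by finitely many compact sets of diameter at most $\epsilon$.

The *code* of a trajectory $x^0,\dots,x^k$ in $X_0$ consists of a covering set containing $x^0$, together with the sectors of $x^0,\dots,x^{k-1}$. By (3.8), each code has at most two extensions, even as $u$ varies over $V$. There are therefore $O(2^k)$ codes of length $k$.

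Fix such a code and a hyperplane $H$. Consider those $u\in V$ for which some trajectory with this code ends within $10^{-k}\epsilon$ of $H$. They form a $\sigma$-compact set. By (3.9), it meets each line normal to $H$ in a set of diameter at most $6\cdot10^{-k}\epsilon$.

Summing over codes and hyperplanes, we find an exceptional subset of $V$ of measure $O(5^{-k})$. For $u$ outside it, every trajectory of length $k$ in $X_0$ ends at distance more than $10^{-k}\epsilon$ from $W$. For such $u$, an orbit that never hits $W$ is regular. It remains to let $k\to\infty$, cover the values of $u$ with $d(u)>0$ by countably many balls $V$, and integrate in $h$.

**Step 3. Persistent divergence.** For $\psi\in\Psi$, define the compact set

$$\Gamma(\psi)=\{(\theta,\psi(\theta),t):\ t\text{ lies between }\psi'(\theta-)\text{ and }\psi'(\theta+)\}.$$

Let $\mathcal O\subset\mathbb T\times(-a,a)^2$ be open. An *$\mathcal O$-orbit* of $(\omega,p)$ is any sequence with $x_1=u+T(\omega,p)$ and

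$$x_{k+1}=u+T(\omega,x_k,s_k,t_k),\qquad(\theta(x_k),s_k,t_k)\in\mathcal O.$$

Let $D(\psi,p)$ be the set of $\omega\in\Omega$ for which there are open neighborhoods $\mathcal O$ of $\Gamma(\psi)$ and $\mathcal N$ of $(\omega,p)$ in $\Omega\times\Sigma$, such that no $\mathcal O$-orbit of a pair in $\mathcal N$ converges. This set is open. Put

$$\mu(\psi)=\inf_{p\in\Sigma}|D(\psi,p)|.$$

Write $\psi_j\rightsquigarrow\psi$ if every neighborhood of $\Gamma(\psi)$ contains $\Gamma(\psi_j)$ for large $j$. This holds for $C^1$ convergence, and also for the mollifications of a polygonal function. Directly from the definition,

$$\psi_j\rightsquigarrow\psi,\quad p_j\to p,\quad\omega\in D(\psi,p)\quad\Longrightarrow\quad\omega\in D(\psi_j,p_j)\ \text{ for large }j. \tag{3.10}$$

Fatou's lemma and the compactness of $\Sigma$ then give

$$\psi_j\rightsquigarrow\psi\quad\Longrightarrow\quad\liminf_j\mu(\psi_j)\ge\mu(\psi). \tag{3.11}$$

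We also need the following property.

(P) *Let $\psi$ be polygonal, let the orbit $(x_k)$ of $(\psi,\omega,p)$ be regular, and let $\epsilon>0$. If $\mathcal O$ and $\mathcal N$ are small enough, every $\mathcal O$-orbit $(\tilde x_k)$ of a pair in $\mathcal N$ satisfies $\|\tilde x_k-x_k\|\le\epsilon$ for all $k\ge1$.*

We may assume $2\epsilon<\inf_k\operatorname{dist}(x_k,W)$. The case $k=1$ follows by continuity. If $\|\tilde x_k-x_k\|\le\epsilon$, then both points lie in the same sector, and $\theta(\tilde x_k)$ is uniformly separated from the vertices of the partition. For small $\mathcal O$, the pair $(s_k,t_k)$ is therefore uniformly close to $(\psi,\psi')(\theta(\tilde x_k))$. Hence $\|\tilde x_{k+1}-x_{k+1}\|\le\epsilon/10+\epsilon/2$, for neighborhoods $\mathcal O$ and $\mathcal N$ that do not depend on $k$. This proves (P).

A regular orbit that does not converge has two distinct limit points. By (P), its parameter $\omega$ belongs to $D(\psi,p)$.

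**Step 4. The sawtooth.** Let $\psi\in\Psi$ be polygonal, and set

$$\Lambda(\theta)=\operatorname{dist}(\theta,2\pi\mathbb Z),\qquad\psi_j(\theta)=\psi(\theta)+j^{-5}\Lambda(j^3\theta).$$

For large $j$, the function $\psi_j$ is a polygonal member of $\Psi$, and $\psi_j\rightsquigarrow\psi$. We shall show that

$$\liminf_j\mu(\psi_j)\ge\tfrac14+\tfrac34\,\mu(\psi). \tag{3.12}$$

By compactness, it suffices to prove this bound for $|D(\psi_j,p_j)|$ along any subsequence with $p_j\to p$. Let $E$ be the set of $\omega$ for which the orbit of $(\psi,\omega,p)$ is regular and converges. By Steps 2 and 3, the sets $E$ and $D(\psi,p)$ partition $\Omega$ up to a null set.

For $\omega\in E$, the limit $\bar x$ is a fixed point inside a sector, and $\|G_y'(\bar x)\|\le1/10$. By the implicit function theorem, for small $(s,t)$ the equation

$$x=u+T(\omega,x,\psi(\theta)+s,\psi'(\theta)+t)$$

has a unique solution $x(s,t)$ near $\bar x$, and this solution is smooth. Define

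$$\alpha(\omega)=\theta(\bar x),\qquad\gamma(\omega)=\frac{d}{dt}\theta(x(0,t))\Big|_{t=0}.$$

We first show that $(\alpha,\gamma)$ has an absolutely continuous distribution on $E$. For $s=0$, the fixed-point equation is

$$x-u=(h-\varphi(x))\,(\nabla\varphi(x)+tJx).$$

Differentiate it in $t$, and use $\nabla\theta=Jx/d^2$. At $x=\bar x$, with $\lambda=h-\varphi(x)$, we obtain

$$\gamma=\frac{\lambda\,(Jx)^TM^{-1}Jx}{d^2},\qquad M=I+\nabla\varphi\nabla\varphi^T-\lambda\nabla^2\varphi.$$

The symmetric matrix $M$ is invertible, because it equals $(I+\nabla\varphi\nabla\varphi^T)(I-G_y'(\bar x))$. Regarding $\gamma$ as a function of $(x,\lambda)$, we find

$$\partial_\lambda\gamma=d^{-2}\,(M^{-1}Jx)^T\,(I+\nabla\varphi\nabla\varphi^T)\,(M^{-1}Jx)>0.$$

Thus $(x,\lambda)\mapsto(\theta(x),\gamma)$ is a submersion wherever $x$ lies in a sector and $M$ is invertible. Preimages of null sets under it are null. The parameter is recovered by the smooth map

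$$(x,\lambda)\mapsto\omega=(x-\lambda\nabla\varphi(x),\ \varphi(x)+\lambda),$$

which sends null sets to null sets. This proves absolute continuity.

By the Riemann–Lebesgue lemma and Weyl's criterion, the pair $(j^3\alpha+j\gamma,\ j^3\alpha-j\gamma)$ becomes equidistributed on $\mathbb T^2$ as $j\to\infty$. For small $\tau>0$, let $E_j$ be the set of $\omega\in E$ such that, modulo $2\pi$,

$$j^3\alpha+j\gamma\in(\pi+\tau,\,2\pi-\tau),\qquad j^3\alpha-j\gamma\in(\tau,\,\pi-\tau). \tag{3.13}$$

Then $|E_j|\to\big(\frac{\pi-2\tau}{2\pi}\big)^2|E|$.

By Step 2, for almost every $\omega\in E$ the orbits of $(\psi_j,\omega,p_j)$ are all regular. Fix such an $\omega$, and consider those $j$ for which this orbit converges, say to $\bar x_j$. By (P), $\bar x_j$ is arbitrarily close to $\bar x$ for large $j$. Hence

$$\bar x_j=x(s_j,\sigma_jj^{-2}),\qquad s_j=O(j^{-5}),\qquad\sigma_j=\Lambda'(j^3\theta(\bar x_j))\in\{-1,1\}.$$

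Taylor's formula gives $\theta(\bar x_j)=\alpha+\sigma_j\gamma j^{-2}+O(j^{-4})$, and so

$$\sigma_j=\Lambda'\big(j^3\alpha+\sigma_jj\gamma+O(1/j)\big).$$

But $\Lambda'=1$ on $(0,\pi)$ and $\Lambda'=-1$ on $(\pi,2\pi)$. For large $j$, condition (3.13) therefore rules out both values of $\sigma_j$.

We conclude that, for $j\ge j(\omega)$, membership of $\omega$ in $E_j$ implies $\omega\in D(\psi_j,p_j)$. Dominated convergence gives $|E_j\setminus D(\psi_j,p_j)|\to0$. Using (3.10) and letting $\tau\to0$, we obtain

$$\liminf_j|D(\psi_j,p_j)|\ge|D(\psi,p)|+\tfrac14|E|\ge\tfrac14+\tfrac34\,\mu(\psi),$$

which is (3.12).

**Step 5. Conclusion.** Let $\mathcal B=\Psi\cap C^1(\mathbb T)$, which is an open ball in $C^1(\mathbb T)$. By (3.11), the sets $\mathcal B_i=\{\psi\in\mathcal B:\mu(\psi)>1-1/i\}$ are open.

They are also dense. Given $\psi\in\mathcal B$ and a small $\epsilon>0$, let

$$\mathcal O=\{(\theta,s,t):\ |s-\psi(\theta)|<\epsilon,\ |t-\psi'(\theta)|<\epsilon\}.$$

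A fine linear interpolant of $\psi$ has its set $\Gamma$ inside $\mathcal O$. Apply (3.12) finitely many times, keeping $\Gamma$ inside $\mathcal O$, until $\mu>1-1/i$. Then mollify and use (3.11). The result lies in $\mathcal B_i$ and is within $\epsilon$ of $\psi$.

By Baire's theorem, $\mu(\psi)=1$ on a dense $G_\delta$ subset of $\mathcal B$. Take such a $\psi$ and any $x_0\in X$. Sequence (1.3) is the orbit of the seed $(x_0,\psi(\theta(x_0)),\psi'(\theta(x_0)))$. It stays in $X$, and it fails to converge for almost every $\omega\in\Omega$. Since $y\mapsto\omega$ is affine and surjective, it fails to converge for almost every $y$ with $\|y\|\le R$. □

**Corollary 12.** *Assume $\kappa_0<1$. Every operator in $\mathcal R$ is stable if and only if either $m=n$, or $n=1$ and $b^2c\,\ell<1$.*

*Proof.* If $m=n$, then $F(z)=y$ and $\rho=0$, so Theorem 7 gives stability. If $n=1$, condition (2.2) makes $F'$ Lipschitz on $[-t,t]$ with constant $L(t)$. Theorem 10(a) then applies when $b^2c\,\ell<1$. The remaining cases are covered by Theorems 10(b) and 11. □

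## 4. Applications

We specialize to constant averages $L_0\le L$, with $m>n\ge2$, and consider the worst case over $\|y\|\le\delta$ as $\delta\to0$. By Theorem 7, $z=A^+y+O(\delta^2)$. If $c=0$, we also have $y-F(z)=(I-AA^+)y+O(\delta^2)$. Hence $\rho\le(1+o(1))\rho_*$, where

$$\rho_*=\tfrac12b^3L_0\delta^2\quad(c=0),\qquad\rho_*=\frac{\kappa_0b\delta}{1-\kappa_0^2}\quad(c>0).$$

The operators of Theorem 8 attain this value to leading order. For $c=0$, take $\|y'\|=\|y''\|=\delta/\sqrt2$. For $c>0$, take $\|y'\|=\delta$ and $y''=0$.

The second iterate of (3.1) satisfies $\|z_2-z\|=O(\delta^3)$. By (3.2), the point $z_2/(1-\kappa_0^2)$ lies within $(1+o(1))\rho_*$ of every point of $S_y$. Computing it takes evaluations at $x^\star$ and $z_1$ only. The table collects the leading terms of the worst-case distance to the least-squares solution.

**Comparison table**

| Method | $c=0$ | $c>0$ |
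|---|---|---|
| Two evaluations, on $\mathcal C$ or $\mathcal R$ | $\frac12b^3L_0\delta^2$ | $\dfrac{\kappa_0b\delta}{1-\kappa_0^2}$ |
| Best method with $e^{o(n)}$ evaluations, on $\mathcal C$ or $\mathcal R$, as $n\to\infty$ | $\frac12b^3L_0\delta^2$ | $\dfrac{\kappa_0b\delta}{1-\kappa_0^2}$ |
| Limiting error of (1.3), on $\mathcal C$ | $b^3L_0\delta^2$ | $\dfrac{2\kappa_0b\delta}{1-\kappa_0}$ |
| Limiting error of (1.3), on $\mathcal R$ | $b^3L_0\delta^2$ | between $\dfrac{2\kappa_0b\delta}{1-\kappa_0^2}$ and $\dfrac{2\kappa_0b\delta}{1-\kappa_0}$ |

The last entry is the only constant that we have not determined. For $c=0$, the errors are of second order in $\delta$. For $c>0$, they have the same order as the displacement of the solution itself.

**Example 1.** Let $b=c=1$, $L_0=1/2$ and $L=2$. The residual condition of [9] fails, while (1.4) gives the convergence radius $(2-\sqrt2)/3\approx0.195$. Theorem 10(b) supplies an operator with these constants and a $2$-Lipschitz Jacobian. For it, every sufficiently small perturbation with $y_1\neq0$ destroys convergence from almost every nearby starting point.

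We close with an explicit instance, built from the oscillating term in Example 3 of [2].

**Example 2.** Let $n=1$, $m=2$, and

$$F(x)=(x,-\varphi(x))^T,\qquad\varphi(x)=\int_0^xt\sin\frac\pi t\,dt.$$

Then $F\in\mathcal C$ with $b=L_0=1$ and $c=0$, so Theorem 8 of [2] gives quadratic convergence for $y=0$. For a large integer $j$, take instead

$$y=F(1/j)-\big(0,\ (-1)^j/(2j)\big)^T,$$

and write $x=1/j+\tau/(\pi j^2)$. For bounded $\tau$, the quantities in (2.4) are

$$u=\frac1j,\qquad\varphi'(x)=-\frac{(-1)^j\sin\tau}j+O(j^{-2}),\qquad\lambda=\frac{(-1)^j}{2j}+O(j^{-3}).$$

Method (1.3) thus becomes

$$\tau\mapsto-\frac\pi2\sin\tau+O(1/j).$$

For large $j$, this map sends $[\pi/4,3\pi/4]$ into $[-3\pi/4,-\pi/4]$, and conversely. Iterates that start in either interval alternate between them forever. Their steps have order $j^{-2}$, which is the order $\|y\|^2$ shown in the table.

## References

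[1] I.K. Argyros, Y.J. Cho, S. George, *Extended convergence of Gauss–Newton's method and uniqueness of the solution*, Carpathian J. Math., **34** (2018), 135–142.

[2] I.K. Argyros, S. Hilout, *On the local convergence of the Gauss–Newton method*, Punjab Univ. J. Math., **41** (2009), 23–33.

[3] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publ. **31**, Cambridge Univ. Press, 1997, 1–58.

[4] H. Bruin, J.H.B. Deane, *Piecewise contractions are asymptotically periodic*, Proc. Amer. Math. Soc., **137** (2009), 1389–1395.

[5] E. Catsigeras, R. Budelli, *Topological dynamics of generic piecewise continuous contractive maps in n dimensions*, arXiv:1003.2674.

[6] J.E. Dennis, R.B. Schnabel, *Numerical methods for unconstrained optimization and nonlinear equations*, SIAM, Philadelphia, 1996.

[7] O.P. Ferreira, M.L.N. Gonçalves, P.R. Oliveira, *Local convergence analysis of the Gauss–Newton method under a majorant condition*, J. Complexity, **27** (2011), 111–125.

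[8] J.P. Gaivão, B. Pires, *Multi-dimensional piecewise contractions are asymptotically periodic*, arXiv:2405.08444.

[9] C. Li, W. Zhang, X. Jin, *Convergence and uniqueness properties of Gauss–Newton's method*, Comput. Math. Appl., **47** (2004), 1057–1067.

[10] A.S. Nemirovski, D.B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[11] A. Nogueira, B. Pires, R.A. Rosales, *Piecewise contractions defined by iterated function systems*, arXiv:1408.1663.

[12] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20** (2000), 123–134.

[13] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180.
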